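\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\cS}{{\mathcal S}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\srank}{\operatorname{srank}}

\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}


\begin{document}
\title[Restricted invertibility with varying weights]{A note on restricted invertibility with continuously varying weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a matrix $A$, a diagonal matrix of weights $W$ and integers $k\le r\le\rank(A)$, Xie's weighted restricted invertibility theorem selects $k$ columns of $AW$ whose least singular value is bounded below in terms of $\|W^{-1}\|_F$ and the $r$ largest singular values of $A$. We ask whether the columns can be selected continuously when the weights depend on $d$ parameters. We show that they can, and that the same estimate holds once $k$ is replaced in it by $k+O\big(d\log(2+\min\{k,r-k+1\}/d)\big)$. In particular, the estimate is almost unchanged when $d$ is a small multiple of $r-k+1$. No estimate of this kind is possible when $d\ge r-k+1$. A version in terms of stable rank allows the matrix to vary as well. With one parameter, it improves a bound of Fan et al.\ from $n/\Lambda^4$ to the optimal order $n/\Lambda^2$. The proof rests on a lower bound for the Morse index of a barrier function.
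\end{abstract}
\maketitle

\section{Introduction}

\subsection{Restricted invertibility}

Let $A\in\R^{n\times m}$ have singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. For $\cS\subseteq[m]:=\{1,\dots,m\}$, let $A_\cS$ consist of the columns with indices in $\cS$, and put $\sigma_{\min}(A_\cS):=\min_{\|v\|_2=1}\|A_\cS v\|_2$. A restricted invertibility theorem produces a large set $\cS$ for which $\sigma_{\min}(A_\cS)$ is large. The first such theorem is due to Bourgain and Tzafriri \cite{BT}.

Xie \cite{Xie} proved the following weighted form. If $W$ is an invertible diagonal matrix and $k\le r\le\rank(A)$, then some set $\cS$ of size $k$ satisfies
\begin{equation}\label{xie}
\sigma_{\min}\big((AW)_\cS\big)^2\ge\frac{(\sqrt r-\sqrt{k-1})^2}{\|W^{-1}\|_F^2}\cdot\frac{r}{\sum_{i=1}^r\sigma_i(A)^{-2}},
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

The right hand side of \eqref{xie} is continuous in the weights. The set $\cS$ has to move with them, since a column must be abandoned when its weight becomes too small. Nothing in the theorem prevents all $k$ columns from changing at once. This note answers the following question: \emph{can the columns be selected continuously in the weights, and on how many parameters may the weights depend?}

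\subsection{Our contribution}

Throughout, $d\ge1$ is an integer and $X$ is a compact Hausdorff space of covering dimension at most $d$. The main example is $X=[0,1]^d$. A \emph{family of weights} is a continuous map $W$ from $X$ to the invertible diagonal $m\times m$ matrices.

\begin{definition}
A \emph{continuous selection} on $X$ is a map $x\mapsto\cS(x)\subseteq[m]$ such that $\{x:i\in\cS(x)\}$ is open for every $i\in[m]$.
\end{definition}

For metric $X$, this says that $\cS(x)$ is the support of a continuous function $X\to\R^m$. We shall require $|\cS(x)|\ge k$ everywhere. Thus a replacement must be in place before a column is dropped, and the old and new columns must be well invertible together. The price of continuity will be measured by
$$
\ell_d(q):=d\Big(21+5\log\big(1+\tfrac qd\big)\Big).
$$
We have not optimized the numerical constants.

\subsubsection{Estimation in terms of rank}
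We begin with the continuous form of \eqref{xie}.

\begin{theorem}\label{thm-rank}
Let $A\in\R^{n\times m}$, let $1\le k\le r\le\rank(A)$, and let $W$ be a family of weights on $X$. Put $\ell=\ell_d(\min\{k,r-k+1\})$ and suppose that $k-1+\ell<r$. Then there is a continuous selection such that, for every $x\in X$, we have $|\cS(x)|\ge k$ and
$$
\sigma_{\min}\big((AW(x))_{\cS(x)}\big)^2\ge\frac{(\sqrt r-\sqrt{k-1+\ell})^2}{\|W(x)^{-1}\|_F^2}\cdot\frac{r}{\sum_{i=1}^r\sigma_i(A)^{-2}}.
$$
\end{theorem}

The loss $\ell$ does not depend on $m$, on $n$, on the singular values, or on how fast the weights vary. It is negligible even for a number of parameters proportional to $r-k+1$.

\begin{corollary}\label{cor-rank}
For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $1\le k\le r\le\rank(A)$ and $d\le c_\epsilon(r-k+1)$. Then every family of weights on $X$ admits a continuous selection with $|\cS(x)|\ge k$ that satisfies \eqref{xie} at every $x$, up to the factor $(1-\epsilon)^2$.
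\end{corollary}

This range of $d$ is optimal up to the constant $c_\epsilon$, because each parameter can force one extra column.

\begin{theorem}\label{thm-lower}
Let $\delta>0$, and let $A$ be any matrix whose columns have squared norms less than $\delta/(2d)$. There is a family of weights on $[0,1]^d$, with $\|W(x)^{-1}\|_F=1$, for which the following holds. If a continuous selection satisfies
$$
|\cS(x)|\ge k\ge1\quad\text{and}\quad\sigma_{\min}\big((AW(x))_{\cS(x)}\big)^2\ge\delta\qquad\text{for all }x,
$$
then $|\cS(x)|\ge k+d$ for some $x$. In particular, no such selection exists if $d\ge\rank(A)-k+1$.
\end{theorem}

\begin{remark}
Replacing $A$ by $N^{-1/2}[A,\dots,A]$, with $N$ copies, makes the columns short and preserves the nonzero singular values. Hence for $d\ge r-k+1$ there is no positive bound in terms of the quantities appearing in \eqref{xie}. The price of $d$ parameters lies between $d$ and $\ell_d(\min\{k,r-k+1\})$ columns. We do not know whether the logarithm in $\ell_d$ is needed.
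\end{remark}

\subsubsection{Estimation in terms of stable rank}
Write $\srank_4(A):=\|A\|_F^4/\sum_i\sigma_i(A)^4$. This is at least $\|A\|_F^2/\|A\|_2^2$, where $\|A\|_2$ is the operator norm. In the next result the matrix varies together with the weights.

\begin{theorem}\label{thm-srank}
Let $A:X\to\R^{n\times m}\setminus\{0\}$ be continuous, with $\srank_4(A(x))\ge\rho>0$ for all $x$, and let $W$ be a family of weights on $X$. Let $0<\epsilon<1$ and $\kappa=(1-\epsilon)^2\rho$, and suppose that $\kappa>\ell_d(\kappa)$. Then there is a continuous selection such that, for every $x\in X$,
$$
|\cS(x)|\ge\kappa-\ell_d(\kappa)\quad\text{and}\quad
\sigma_{\min}\big((A(x)W(x))_{\cS(x)}\big)\ge\epsilon\,\frac{\|A(x)\|_F}{\|W(x)^{-1}\|_F}.
$$
\end{theorem}

For $d=o(\kappa)$ the size is $(1-o(1))\kappa$. This matches the result of \cite{Xie} for a single matrix, including its leading constant. If no column of $A(x)$ ever vanishes, we may take the reciprocals of the column norms as weights. The selected columns, after normalization, then have least singular value at least $\epsilon$.

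\subsection{Related work}

Vershynin \cite{Ver} extended the theorem of \cite{BT} to rectangular matrices, and Spielman and Srivastava \cite{SS} proved it with a barrier function. Youssef \cite{You} allowed arbitrary weights. Marcus, Spielman and Srivastava \cite{MSS} reached $\srank_4$ by means of interlacing families, and Ravichandran \cite{Rav} applied that method to principal submatrices of Hermitian matrices. Naor and Youssef \cite{NY} gave estimates in terms of rank, one of which is refined by \eqref{xie}. All of these papers treat one matrix at a time.

The closest earlier work is by Fan, Montemurro, Motakis, Praveen, Rusonik, Skoufranis and Tobin \cite{Fan}. They consider a continuous function $A:\R\to\R^{n\times n}$ with unit columns and $\|A(t)\|_2\le\Lambda$, and find continuously varying subspaces on which $A(t)$ is bounded below by a universal constant. If arbitrary subspaces are allowed, they reach the optimal dimension $cn/\Lambda^2$ \cite[Theorem 1.2]{Fan}. For subspaces obtained by joining coordinate subspaces, they reach $cn/\Lambda^4$ \cite[Theorem 1.4]{Fan}. The case $d=1$ of Theorem \ref{thm-srank} improves the latter to $cn/\Lambda^2$; see Corollary \ref{cor-fan}. Their constructions join consecutive choices along the line. We know of no earlier result for several parameters, or for sizes close to the rank.

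Our proof borrows three ideas. The first is to round a fractional choice along directions of negative curvature of a matrix potential, the curvature being supplied by a concave function. This is how the recent algorithms for the Kadison--Singer problem work \cite{EJ,JSS,Kat}. They need one such direction at each step, while we need $d+1$. The second is the classical principle that a min-max over $d$-dimensional families is governed by critical points of Morse index at most $d$ \cite{LS,FG}; we prove the version that we use. Finally, the convexity estimates and the choice of $\alpha$ in Section \ref{sec-final} are adapted from \cite{Xie}. The main new ingredients are the index estimates in Lemmas \ref{lem-index} and \ref{lem-index2}. Unlike \cite{Xie}, we make no claim about running time.

\subsection{Organization}
Section \ref{sec-pre} collects two general lemmas and introduces the barrier function. The results stated above are proved in Section \ref{sec-proof}. Section \ref{sec-app} applies them to selection by single exchanges, and to weights that depend on the selected columns.

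\section{Preliminaries}\label{sec-pre}

\subsection{Notations and lemmas}

For a symmetric matrix $Q$, we write $Q[\cS]$ for its principal submatrix on $\cS$ and $Q_+$ for its positive part. We identify a symmetric matrix with its quadratic form, and $e_1,\dots,e_m$ is the standard basis.

\begin{lemma}\label{lem-inertia}
Let $N$ be symmetric, with nonnegative diagonal and at most $d$ positive eigenvalues. Suppose that $N\preceq\Delta$, where $\Delta$ is diagonal. Then
\begin{enumerate}
\item[(a)] $\sum_jN_{jj}/\Delta_{jj}\le d$, provided that $\Delta\succ0$;
\item[(b)] $\big(\sum_j\sqrt{N_{jj}}\big)^2\le d\,\tr\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\Delta^{-1/2}N\Delta^{-1/2}$ has at most $d$ positive eigenvalues, and none exceeds $1$. Taking its trace gives (a). For (b), apply (a) to $\Delta+\epsilon I$, use the Cauchy--Schwarz inequality, and let $\epsilon\to0$.
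\end{proof}

\subsection{The parameter space}

We use two standard facts from dimension theory. First, since $\dim X\le d$, every continuous map $X\to\R^{d+1}$ is a uniform limit of nowhere vanishing continuous maps \cite[Proposition 1.1]{BP}. The second is Lebesgue's covering theorem \cite[Chapter IV]{HW}: if no member of a finite open cover of $[0,1]^d$ meets two opposite faces, then some point belongs to $d+1$ members.

\begin{lemma}\label{lem-generic}
Let $P:X\to\R^{m\times m}$ be continuous, and suppose that $\rank P(x)\ge d+1$ on a closed set $Y\subseteq X$. Then the continuous maps $y:X\to\R^m$ with $P(x)y(x)\ne0$ for all $x\in Y$ are uniformly dense in $C(X,\R^m)$.
\end{lemma}

\begin{proof}
Cover $Y$ by finitely many closed sets, on each of which some fixed submatrix of $P$ of order $d+1$ is invertible. Let $Y'$ be one of these sets and $P_{I,J}$ its submatrix. The condition that $Py\neq0$ on $Y'$ is open, so it suffices to prove that it is dense.

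Given $y$, choose a nowhere vanishing $f:X\to\R^I$ close to $(Py)_I$. The function $P_{I,J}^{-1}\big(f-(Py)_I\big)$ is uniformly small on $Y'$, and by Tietze's theorem it has a uniformly small extension to $X$. Adding this extension to the coordinates of $y$ in $J$ gives a map $y'$ with $(Py')_I=f$ on $Y'$.
\end{proof}

\subsection{The barrier function}

For an $m\times m$ matrix $H\succeq0$, put
$$
K=I-H,\qquad h_j=H_{jj},\qquad\xi_j=1-h_j,\qquad J=\{j:h_j>0\}.
$$
The rows of $H$ outside $J$ vanish. We shall take $H=(I+Q)^{-1}$, and $\xi_j$ may be thought of as the extent to which column $j$ is selected.

\begin{definition}
A \emph{profile} is a function $\varphi(h)=(1-\theta)h^{\beta_1}+\theta h^{\beta_2}$ on $[0,\infty)$, with $\theta\in[0,1]$ and $\beta_1,\beta_2\in(0,1)$. Its barrier function is
$$
\Phi_\varphi(H):=\sum_{j=1}^m\varphi(h_j).
$$
\end{definition}

For $j\in J$ we write $c_j=\varphi'(h_j)$ and $\eta_j=-h_j\varphi''(h_j)/\varphi'(h_j)$. Note that $\eta_j$ lies between $1-\beta_1$ and $1-\beta_2$.

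We move $H$ by rescaling the rows and columns of $Q$. For $H\succ0$, a small vector $v\in\R^m$ and $V=\diag(v)$, let
\begin{equation}\label{flow}
H^v:=\big(I+e^{-V/2}(H^{-1}-I)e^{-V/2}\big)^{-1}=e^{V/2}H\big(I+(e^V-I)H\big)^{-1}e^{V/2}.
\end{equation}
This matrix is positive definite as soon as $\|e^V-I\|_2\|H\|_2<1$. Moreover $(H^v)^{v'}=H^{v+v'}$, and $H^v=H+O(\|v\|_2)$ uniformly for bounded $H$.

For any $H\succeq0$, define the symmetric matrix $L$ and the quadratic forms $M_j$ by
$$
L_{ij}=K_{ij}H_{ij},\qquad M_j(v)=2(KVHVH)_{jj}.
$$
Thus $(Lv)_j=(KVH)_{jj}$. Finally, put
\begin{equation}\label{gN}
g=\sum_{j\in J}c_jLe_j,\qquad
N(v)=\sum_{j\in J}c_j\Big(M_j(v)+\eta_j\frac{(Lv)_j^2}{h_j}\Big),\qquad
\Gamma=\diag(g)-N.
\end{equation}

\begin{lemma}\label{lem-taylor}
The vector $g$ and the matrix $\Gamma$ are jointly continuous in $H\succeq0$ and $(\theta,\beta_1,\beta_2)$. For $H\succ0$,
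$$
\Phi_\varphi(H^v)=\Phi_\varphi(H)+\langle g,v\rangle+\tfrac12v^T\Gamma v+o(\|v\|_2^2),
$$
uniformly for bounded $H$ and for $(\theta,\beta_1,\beta_2)$ in a compact set. Moreover, for $H\succeq0$ and $j\in J$,
\begin{equation}\label{CS}
M_j(v)\le2v_j(Lv)_j-2\,\frac{(Lv)_j^2}{h_j}.
\end{equation}
\end{lemma}

\begin{proof}
We have
$$
(Lv)_j=v_jh_j-(HVH)_{jj},\qquad M_j(v)=2v_j(HVH)_{jj}-2(HVHVH)_{jj}.
$$
Since $\|He_j\|_2^2\le\|H\|_2h_j$, both are $O(h_j)$ for bounded $H$ and $v$. As $c_jh_j\le\varphi(h_j)$, the $j$-th terms in \eqref{gN} are $O(\varphi(h_j))$. They therefore tend to $0$ with $h_j$, which proves continuity.

With $E=e^V-I$, formula \eqref{flow} gives $(H^v)_{jj}=e^{v_j}(H-HEH+HEHEH-\cdots)_{jj}$. Hence
$$
(H^v)_{jj}=h_j+(Lv)_j+\tfrac12\sum_iL_{ji}v_i^2-\tfrac12M_j(v)+O(\|v\|_2^3).
$$
By the chain rule, $g$ and $\Gamma$ are the gradient and the Hessian of $v\mapsto\Phi_\varphi(H^v)$ at $0$. The Hessian at $v$ is the matrix $\Gamma$ associated with $H^v$. So the uniformity of the remainder follows from the uniform continuity of $\Gamma$ on compact sets.

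For \eqref{CS}, replace the last factor $H$ in the definition of $M_j$ by $I-K$. This gives
$$
M_j(v)=2v_j(Lv)_j-2\|H^{1/2}VKe_j\|_2^2.
$$
Now apply the Cauchy--Schwarz inequality to $(Lv)_j=\langle H^{1/2}VKe_j,H^{1/2}e_j\rangle$.
\end{proof}

\begin{definition}
A matrix $H\succeq0$ is \emph{$d$-stationary} for $\varphi$ if $g=0$ and $N$ has at most $d$ positive eigenvalues.
\end{definition}

\section{Proof of Theorems \ref{thm-rank}, \ref{thm-lower} and \ref{thm-srank}}\label{sec-proof}

We deform the profile from almost $h$, where the barrier function is a trace, to $h^\beta$ with $\beta$ small, where it nearly counts the unselected columns. First we show that a $d$-stationary matrix has little fractional mass $\sum_{j\in J}\xi_j$. At such a matrix the barrier function is insensitive to the profile. Then we show that, for a family with $d$ parameters, the increase at all other matrices can be cancelled by a continuous rescaling.

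\subsection{Stationary matrices}
In this subsection all indices $i,j$ run over $J$, and all quadratic forms are restricted to $\R^J$.

\begin{lemma}\label{lem-index}
Let $H$ be $d$-stationary for $\varphi$, and suppose that $\eta_j\ge\eta>0$ for all $j$. Then $h_j\le1$ for all $j$, and
$$
\sum_{j\in J}\xi_j\le\frac{5d}{\eta}.
$$
\end{lemma}

\begin{proof}
The equation $g_i=0$ reads
\begin{equation}\label{crit}
\sum_{j\ne i}c_jH_{ij}^2=c_ih_i\xi_i,
\end{equation}
so $\xi_i\ge0$. Next, $M_j(e_i)=2h_iL_{ij}$, and hence $\sum_jc_jM_j(e_i)=2h_ig_i=0$. Keeping only the term $j=i$ in the remaining part of $N(e_i)$, we obtain
\begin{equation}\label{diagN}
N_{ii}\ge\eta\,c_ih_i\xi_i^2.
\end{equation}
On the other hand, \eqref{CS} and $\eta_j\le1$ give
\begin{equation}\label{upperN}
N(v)\le\sum_jc_j\Big(2v_j(Lv)_j-\frac{(Lv)_j^2}{h_j}\Big).
\end{equation}

We use \eqref{upperN} in two ways. Completing the square gives $N(v)\le\sum_jc_jh_jv_j^2$. By \eqref{diagN} and Lemma \ref{lem-inertia}(a),
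\begin{equation}\label{part1}
\eta\sum_j\xi_j^2\le d.
\end{equation}

For the second use, observe that for any numbers $f_j\ge0$,
\begin{equation}\label{gersh}
2\sum_jf_jv_j(Lv)_j\le\Delta_f(v):=2\sum_jf_jh_j\xi_jv_j^2+\sum_{i\ne j}f_jH_{ij}^2(v_i^2+v_j^2).
\end{equation}
Here the last sum is over ordered pairs. The form $\Delta_f$ is diagonal, and
\begin{equation}\label{trace}
\tr\Delta_f=2\sum_jf_jh_j\xi_j+2\sum_{i\ne j}f_jH_{ij}^2.
\end{equation}
Now \eqref{upperN} gives $N\preceq\Delta_c$, and \eqref{crit} gives $\tr\Delta_c=4\sum_jc_jh_j\xi_j$. Put $\zeta_j=c_jh_j/\varphi'(1)$. Since $\varphi'(h)$ decreases and $h\varphi'(h)$ increases, we have $h_j\le\zeta_j\le1$. By \eqref{diagN} and Lemma \ref{lem-inertia}(b),
$$
\eta\Big(\sum_j\zeta_j\xi_j\Big)^2\le\eta\Big(\sum_j\sqrt{\zeta_j}\,\xi_j\Big)^2\le4d\sum_j\zeta_j\xi_j.
$$
Therefore $\eta\sum_jh_j\xi_j\le4d$. Adding \eqref{part1} and using $\xi_j^2+h_j\xi_j=\xi_j$ completes the proof.
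\end{proof}

The following refinement is needed only when $k$ is close to $r$.

\begin{lemma}\label{lem-index2}
Let $0<\eta\le1/6$, let $H$ be $d$-stationary for $\varphi(h)=h^{1-\eta}$, and let $b=\tr\big((H-H^2)_+\big)$. Then
$$
F:=\sum_{j\in J}h_j^{(1-\eta)/2}\xi_j\le8d+\sqrt{2db/\eta}.
$$
\end{lemma}

\begin{proof}
After dividing $c$ and $N$ by $1-\eta$, we may take $c_j=h_j^{-\eta}\ge1$. Put $f_j=c_j-1+\eta/2$, so that $2f_j\ge\eta c_j$. By \eqref{CS} and \eqref{gersh},
\begin{align*}
N(v)&=\Big(1-\frac\eta2\Big)\sum_jM_j(v)+\sum_j\Big(f_jM_j(v)+\eta c_j\frac{(Lv)_j^2}{h_j}\Big)\\
&\le\Big(1-\frac\eta2\Big)\sum_jM_j(v)+\Delta_f(v).
\end{align*}

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $H$, and let $V_{pq}$ be the entries of $V$ in an orthonormal eigenbasis. Then
$$
\sum_jM_j(v)=2\tr\big((H-H^2)VHV\big)=\sum_{p,q}\lambda_p\lambda_q(2-\lambda_p-\lambda_q)V_{pq}^2.
$$
For $s,t\ge0$ we have $st(2-s-t)\le(s-s^2)_++(t-t^2)_+$. Indeed, the left side equals $t(s-s^2)+s(t-t^2)$, which settles the case $s,t\le1$. It is also nonincreasing in $t$ on $[1,\infty)$, so it is at most $s-s^2$ when $t\ge1$; the case $s\ge1$ is symmetric. Consequently
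$$
\sum_jM_j(v)\le2\tr\big((H-H^2)_+V^2\big),
$$
and the right side is a nonnegative diagonal form of trace at most $2b$.

Since every $c_i\ge1$, equation \eqref{crit} gives $\sum_{i\ne j}H_{ij}^2\le c_jh_j\xi_j$ for each $j$. Hence $\tr\Delta_f\le4\sum_jf_jc_jh_j\xi_j$ by \eqref{trace}. Write $y_j=\log(1/h_j)$. The inequalities $c_j-1\le c_j\log c_j$ and $\eta\le1/6$ give
$$
f_jc_jh_j\le\eta\,(y_j+\tfrac12)\,h_j^{1-2\eta}\le\eta\,(y_j+\tfrac12)\,e^{-y_j/4}\,h_j^{(1-\eta)/2}\le2\eta\,h_j^{(1-\eta)/2}.
$$
So $\tr\Delta_f\le8\eta F$. Now \eqref{diagN} and Lemma \ref{lem-inertia}(b) yield $\eta F^2\le d(2b+8\eta F)$, and the claim follows.
\end{proof}

\subsection{Deforming the profile}

Fix integers $1\le k\le r$ and put $m_0=m-k+1$. Let $Q$ be a continuous map from $X$ to the symmetric $m\times m$ matrices. Assume that $I+Q(x)\succ0$ and that $Q(x)$ has at most $r$ positive eigenvalues, for every $x$.

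A continuous map $u:X\to\R^m$, with $U=\diag(u)$, is \emph{admissible} if $I+e^{-U/2}Qe^{-U/2}\succ0$ everywhere. For example, $u=0$ is admissible. We set
$$
H_u(x)=\big(I+e^{-U(x)/2}Q(x)e^{-U(x)/2}\big)^{-1},\qquad
\omega(\varphi)=\inf_{u\text{ admissible}}\ \max_{x\in X}\ \Phi_\varphi(H_u(x)).
$$
Then $H_{u+v}=(H_u)^v$. By Sylvester's law of inertia, $H_u(x)$ has at most $r$ eigenvalues less than $1$.

Let $(\varphi_t)_{t_0\le t\le t_1}$ be a path of profiles whose parameters are affine in $t$. Write $\Phi_t=\Phi_{\varphi_t}$ and $\dot\Phi_t=\partial_t\Phi_t$. Both are continuous in $t$ and $H\succeq0$. Let $\cH_t$ be the set of $H\succeq0$ that have at most $r$ eigenvalues less than $1$ and satisfy $\Phi_t(H)\le m_0$. The set $\cH=\{(t,H):H\in\cH_t\}$ is closed and bounded, hence compact.

\begin{lemma}\label{lem-deform}
Let $\gamma\ge0$ be continuous on $[t_0,t_1]$. Suppose that $\dot\Phi_t(H)\le\gamma(t)$ whenever $H\in\cH_t$ is $d$-stationary for $\varphi_t$. Then
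$$
\omega(\varphi_{t_1})\le\omega(\varphi_{t_0})+\int_{t_0}^{t_1}\gamma(t)\,dt,
$$
provided that the right side is less than $m_0$.
\end{lemma}

\begin{proof}
Fix $\nu>0$, and let $C\ge1$ be an upper bound for $\dot\Phi_t(H)$ on $\cH$. The pairs in $\cH$ with $\dot\Phi_t(H)\ge\gamma(t)+\nu$ form a compact set, and none of them is $d$-stationary. By continuity there is $\epsilon>0$ such that, at each of these pairs,
\begin{equation}\label{alt}
\|g\|_2^2\ge\epsilon\quad\text{or}\quad\Gamma\text{ has at least $d+1$ eigenvalues}\le-3\epsilon.
\end{equation}

We describe one step, of small length $\tau$. Put $s=\sqrt{C\tau/\epsilon}$. Let $u$ be admissible with $H_u(x)\in\cH_t$ for all $x$, and let $g(x)$, $\Gamma(x)$ correspond to $H_u(x)$ and $\varphi_t$. Put
$$
P(x)=\big(-\Gamma(x)-2\epsilon I\big)_+.
$$
This matrix has rank at least $d+1$ on the closed set $Y\subseteq X$ where the second alternative in \eqref{alt} holds. Lemma \ref{lem-generic} gives a continuous $y$ with $\|y+g\|_2\le s^2$ on $X$ and $Py\ne0$ on $Y$. Choose $\delta>0$ with $\|Py\|_2\ge\delta$ on $Y$, and let
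$$
z=\frac{Py}{\max\{\|Py\|_2,\delta\}}.
$$
Then $z$ is continuous and $\|z\|_2\le1$, with equality on $Y$. Since $z$ lies in the range of $P$, and since $P\succeq0$,
$$
z^T\Gamma z\le-2\epsilon\|z\|_2^2,\qquad
\langle g,z\rangle=\langle g+y,z\rangle-\langle y,z\rangle\le s^2.
$$

Let $u'=u+sz-s^2g$. It is admissible once $\tau$ is below a threshold independent of $t$ and $u$. By Lemma \ref{lem-taylor} and the uniform continuity of $\dot\Phi$,
$$
\Phi_{t+\tau}(H_{u'})\le\Phi_t(H_u)+\tau\dot\Phi_t(H_u)-s^2\big(\|g\|_2^2+\epsilon\|z\|_2^2\big)+o(\tau),
$$
where the error is uniform in $t$, $u$ and $x$. At a point where $\dot\Phi_t(H_u)\ge\gamma(t)+\nu$, the subtracted term is at least $\epsilon s^2=C\tau$, by \eqref{alt}. Hence at every point of $X$,
$$
\Phi_{t+\tau}(H_{u'})\le\Phi_t(H_u)+\tau\big(\gamma(t)+\nu\big)+o(\tau).
$$

Start from a map $u$ that attains $\omega(\varphi_{t_0})$ to within $\nu$, and take equal steps from $t_0$ to $t_1$. If $\nu$ and then $\tau$ are small enough, the accumulated bound stays below $m_0$, so every step is allowed. Letting $\tau\to0$ and then $\nu\to0$ proves the lemma.
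\end{proof}

We can now select positive definite principal submatrices continuously.

\begin{theorem}\label{thm-Q}
Let $Q$, $k$, $r$ be as above, and put $q=\min\{k,r-k+1\}$. Suppose that
$$
m-\tr\big((I+Q(x))^{-1}\big)\ge k-1+\ell_d(q)\qquad\text{for all }x\in X.
$$
Then there is a continuous selection with $|\cS(x)|\ge k$ and $Q(x)[\cS(x)]\succ0$ for all $x\in X$.
\end{theorem}

\begin{proof}
Write $\ell=\ell_d(q)$ and $\kappa=k-1+\ell$. The hypothesis forces $\kappa<m$, so $m_0\ge1$. Taking $u=0$ and using $h^{1-t}\le1-(1-t)(1-h)$, we get
\begin{equation}\label{start}
\omega(h^{1-t})\le m-(1-t)\kappa=m_0-\ell+t\kappa\qquad(0<t<1).
\end{equation}
We deform the profile in three stages. All the bounds obtained for $\omega$ will be less than $m_0$, as Lemma \ref{lem-deform} requires. We shall use the elementary inequality
\begin{equation}\label{log}
\sqrt s\,\log(1/s)\le1-s\qquad(0<s\le1).
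\end{equation}

\emph{Stage 1.} Let $t_*=d/(6(d+q))$. We claim that
\begin{equation}\label{stage1}
\omega(h^{1-t_*})\le m_0-\ell+5d.
\end{equation}
If $q=k$, then $\kappa\le21d+6q$. So $t_*\kappa\le7d/2$, and \eqref{start} suffices.

Suppose that $q=r-k+1$. Let $\varphi_t(h)=h^{1-t}$ with $0<t\le t_*$, and let $H\in\cH_t$ be $d$-stationary. Since all $h_j\le1$, we have $\tr H\le\Phi_t(H)\le m_0$, that is, $\tr K\ge k-1$. At most $r$ eigenvalues $\lambda_p$ of $H$ are less than $1$, so
$$
\tr\big((H-H^2)_+\big)\le\sum_{\lambda_p<1}\lambda_p\le r-\sum_{\lambda_p<1}(1-\lambda_p)\le r-\tr K\le q.
$$
By \eqref{log} with $s=\sqrt{h_j}$, we have $h_j^{1/4}\log(1/h_j)\le2\xi_j$. Lemma \ref{lem-index2} now gives
$$
\dot\Phi_t(H)=\sum_{j\in J}h_j^{1-t}\log(1/h_j)\le2\sum_{j\in J}h_j^{(1-t)/2}\xi_j\le16d+\sqrt{8dq/t}.
$$
The integral of the right side over $(0,t_*]$ is at most $(8/3+4/\sqrt3)d<5d$. Thus \eqref{stage1} follows from \eqref{start} at a sufficiently small $t_0>0$ and Lemma \ref{lem-deform} on $[t_0,t_*]$.

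\emph{Stage 2.} Let $\varphi_t(h)=h^{1-t}$ with $t_*\le t\le1/2$. At a $d$-stationary matrix, \eqref{log} and Lemma \ref{lem-index} give $\dot\Phi_t(H)\le\sum_{j\in J}\xi_j\le5d/t$. The integral of this bound is $5d\log3+5d\log(1+q/d)$. Since $5\log3<11/2$, we obtain
$$
\omega(h^{1/2})\le m_0-\ell+\tfrac{21}2d+5d\log(1+q/d)=m_0-\tfrac{21}2d.
$$

\emph{Stage 3.} Choose $\beta\in(0,1/2)$ so small that $m_0m^{-\beta}>m_0-1/2$. Let
$$
\varphi_t(h)=(1-t)h^{1/2}+th^\beta\qquad(0\le t\le1).
$$
Here $\eta_j\ge1/2$. At a $d$-stationary matrix, Lemma \ref{lem-index} gives
$$
\dot\Phi_t(H)=\sum_{j\in J}\big(h_j^\beta-h_j^{1/2}\big)\le\sum_{j\in J}\xi_j\le10d.
$$
Therefore $\omega(h^\beta)\le m_0-d/2<m_0m^{-\beta}$.

Take an admissible $u$ with $\sum_j(H_u(x)_{jj})^\beta<m_0m^{-\beta}$ for all $x$, and define
$$
\cS(x)=\{j:H_u(x)_{jj}<1/m\}.
$$
This is a continuous selection. Fewer than $m_0$ indices lie outside $\cS(x)$, so $|\cS(x)|\ge k$.

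Finally, fix $x$ and write $H=H_u(x)$, $\cS=\cS(x)$. We have $\tr H[\cS]<1$, so $H[\cS]\prec I$. The Schur complement formula gives $H^{-1}[\cS]\succeq H[\cS]^{-1}\succ I$. Since $H^{-1}-I=e^{-U/2}Qe^{-U/2}$ and $U$ is diagonal, $Q(x)[\cS]\succ0$.
\end{proof}

\subsection{Proof of the estimates}\label{sec-final}

Both estimates come from the next lemma.

\begin{lemma}\label{lem-reduce}
Let $A:X\to\R^{n\times m}$ be continuous with $\rank A(x)\le r$, and let $W$ be a family of weights. Let $1\le k\le r$ and $k-1+\ell_d(\min\{k,r-k+1\})\le\kappa<\rho$. Suppose that a continuous function $\mu>0$ satisfies
\begin{equation}\label{jensen}
\sum_i\frac{\alpha\,\sigma_i(A(x))^2}{1+\alpha\,\sigma_i(A(x))^2}\ge\frac{\rho\,\alpha\mu(x)}{1+\alpha\mu(x)}\qquad(\alpha>0,\ x\in X).
\end{equation}
Then there is a continuous selection with $|\cS(x)|\ge k$ and
$$
\sigma_{\min}\big((A(x)W(x))_{\cS(x)}\big)^2\ge\frac{(\sqrt\rho-\sqrt\kappa)^2\mu(x)}{\|W(x)^{-1}\|_F^2}\qquad\text{for all }x.
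$$
\end{lemma}

\begin{proof}
Define the following continuous functions of $x$:
$$
\lambda=(\sqrt\rho-\sqrt\kappa)^2\mu,\qquad
\alpha=\frac{\sqrt\kappa}{(\sqrt\rho-\sqrt\kappa)\mu},\qquad
D=\frac{W^{-2}}{\|W^{-1}\|_F^2},\qquad Z=I+\alpha\lambda D.
$$
Let $Q=\alpha Z^{-1/2}(A^TA-\lambda D)Z^{-1/2}$. It has at most $r$ positive eigenvalues, and
$$
I+Q=Z^{-1/2}(I+\alpha A^TA)Z^{-1/2}\succ0.
$$
Using $\tr D=1$ and \eqref{jensen}, we find
\begin{align*}
m-\tr\big((I+Q)^{-1}\big)&\ge m-\tr\big((I+\alpha A^TA)^{-1}\big)-\alpha\lambda\\
&\ge\frac{\rho\,\alpha\mu}{1+\alpha\mu}-\alpha\lambda
=\sqrt{\rho\kappa}-\sqrt\kappa(\sqrt\rho-\sqrt\kappa)=\kappa.
\end{align*}
Theorem \ref{thm-Q} gives a continuous selection with $|\cS|\ge k$ and $A_\cS^TA_\cS\succ\lambda D[\cS]$. Multiplying on both sides by $W[\cS]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rank}]
Project the columns of $A$ onto the span of its first $r$ left singular vectors. This does not increase any $\sigma_{\min}((AW)_\cS)$, so we may assume that $\rank(A)=r$. Convexity of $s\mapsto\alpha/(\alpha+s)$, applied at the points $\sigma_i(A)^{-2}$, gives \eqref{jensen} with $\rho=r$ and $\mu=r/\sum_{i\le r}\sigma_i(A)^{-2}$. Apply Lemma \ref{lem-reduce} with $\kappa=k-1+\ell$.
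\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-rank}]
The ratio $\ell_d(q)/q$ tends to $0$ with $d/q$. So for small $c_\epsilon$ we have $\ell\le\ell_d(r-k+1)\le\epsilon^2(r-k+1)$. Then
$$
k-1+\ell\le(1-\epsilon^2)(k-1)+\epsilon^2r\le\big((1-\epsilon)\sqrt{k-1}+\epsilon\sqrt r\big)^2.
$$
Hence $\sqrt r-\sqrt{k-1+\ell}\ge(1-\epsilon)(\sqrt r-\sqrt{k-1})>0$, and Theorem \ref{thm-rank} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-srank}]
Write $\sigma_i=\sigma_i(A(x))$. By the Cauchy--Schwarz inequality,
$$
\sum_i\frac{\alpha\sigma_i^2}{1+\alpha\sigma_i^2}\ge\frac{\alpha\big(\sum_i\sigma_i^2\big)^2}{\sum_i\sigma_i^2+\alpha\sum_i\sigma_i^4}\ge\frac{\alpha\|A(x)\|_F^2}{1+\alpha\|A(x)\|_F^2/\rho}.
$$
This is \eqref{jensen} with $\mu=\|A\|_F^2/\rho$. Take $r=m$ and $k=\lceil\kappa-\ell_d(\kappa)\rceil$. Then $1\le k\le\kappa<\rho\le m$ and $k-1+\ell_d(k)\le\kappa$. Lemma \ref{lem-reduce} applies, and $(\sqrt\rho-\sqrt\kappa)^2\mu=\epsilon^2\|A\|_F^2$.
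\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Choose distinct points $t_1,\dots,t_m\in(0,1)$, and a continuous path $\pi(t)$, $0\le t\le1$, of strictly positive probability vectors in $\R^m$ with $\pi_i(t_i)\ge1/2$. Define $W=\diag(w_1,\dots,w_m)$ by
$$
w_i(x)=\Big(\frac1d\sum_{j=1}^d\pi_i(x_j)\Big)^{-1/2}.
$$
Then $\|W(x)^{-1}\|_F=1$. If some coordinate of $x$ equals $t_i$, then $w_i(x)^2\le2d$. The $i$-th column of $AW(x)$ then has squared norm less than $\delta$ and cannot be selected. So the open set $O_i=\{x:i\in\cS(x)\}$ misses the $d$ hyperplanes $\{x_j=t_i\}$.

Suppose that $k\le|\cS(x)|\le k+d-1$ everywhere. Let $\phi_i(x)$ be the distance from $x$ to $[0,1]^d\setminus O_i$. For $T\subseteq[m]$ with $k\le|T|\le k+d-1$, put
$$
G_T=\{x:\phi_i(x)>0\text{ for all }i\in T,\ \text{ and }\phi_i(x)>\phi_l(x)\text{ for all }i\in T,\ l\notin T\}.
$$
These open sets cover the cube, because $x\in G_{\cS(x)}$. Distinct sets $T$ of the same size give disjoint sets $G_T$, so no point is covered more than $d$ times.

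For each $T$, pick $i\in T$. Since $G_T\subseteq O_i$, the hyperplanes $\{x_j=t_i\}$ split $G_T$ into at most $2^d$ disjoint open pieces. None of these pieces meets two opposite faces. The cover formed by all the pieces contradicts Lebesgue's covering theorem.

The last assertion follows because the selected columns are linearly independent.
\end{proof}

\section{Selection by exchanges and selection with feedback}\label{sec-app}

Deleting columns cannot decrease $\sigma_{\min}$. Hence every nonempty subset of $\cS(x)$ satisfies the estimate of Theorem \ref{thm-rank} or \ref{thm-srank} at $x$. With one parameter, this lets us keep exactly $k$ columns and exchange them one at a time. The price in the estimate is only $O(\log(k+1))$ columns.

\begin{corollary}\label{cor-exchange}
Let $X=[0,1]$ and $d=1$ in Theorem \ref{thm-rank}. There are $0=t_0<\dots<t_N=1$ and sets $T_1,\dots,T_N$ of size $k$ such that $|T_{j+1}\setminus T_j|\le1$, and $T_j$ satisfies the estimate of that theorem throughout $[t_{j-1},t_j]$.
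\end{corollary}

\begin{proof}
The open sets $\{t:T\subseteq\cS(t)\}$ with $|T|=k$ cover $[0,1]$. By compactness there are a partition and sets $T_j$ of size $k$ with $T_j\subseteq\cS(t)$ on $[t_{j-1},t_j]$. Near $t_j$ we have $T_j\cup T_{j+1}\subseteq\cS(t)$. Refine the partition there, and pass from $T_j$ to $T_{j+1}$ by single exchanges inside this union.
\end{proof}

The same argument gives the improvement of \cite[Theorem 1.4]{Fan} announced in the introduction. The order $n/\Lambda^2$ is optimal already for a constant matrix \cite[Remark 3.7]{Fan}.

\begin{corollary}\label{cor-fan}
There is a universal constant $c>0$ with the following property. Let $n\ge2$, and let $A:\R\to\R^{n\times n}$ be continuous, with unit columns and $\|A(t)\|_2\le\Lambda$. Then there is a continuous family of subspaces $E(t)$, of dimension $p\ge cn/\Lambda^2$, on which $\|A(t)v\|_2\ge\|v\|_2/2$. Each $E(t)$ is spanned by vectors
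$$
\sqrt\theta\,e_{i_l}+\sqrt{1-\theta}\,e_{j_l},\qquad l=1,\dots,p,
$$
where $\theta\in[0,1]$ and the sets $\{i_1<\dots<i_p\}$ and $\{j_1<\dots<j_p\}$ are disjoint.
\end{corollary}

\begin{proof}
Put $\rho=n/\Lambda^2$. If $\rho$ is below a universal constant, take $E(t)=\R e_1$. Otherwise extend $A$ to the Stone--\v Cech compactification of $\R$, which has covering dimension $1$ \cite[Theorem 7.1.17]{Eng}. The extension has unit columns and norm at most $\Lambda$, so $\srank_4\ge\rho$ everywhere. Theorem \ref{thm-srank}, with $W=I$ and $\epsilon=1/2$, gives a continuous selection of size at least $k=\lceil\rho/8\rceil\ge2$.

As in the previous proof, there are a locally finite partition $(t_j)_{j\in\mathbb Z}$ of $\R$ and sets $T_j$ of size $k$ with $T_j\subseteq\cS(t)$ on $[t_{j-1},t_j]$. Working outwards from $j=0$, choose $T_j'\subseteq T_j$ of size $p=\lfloor k/2\rfloor$ so that consecutive sets are disjoint. On a short interval around $t_j$, both $T_j'$ and $T_{j+1}'$ lie in $\cS(t)$. There, use these two sets and let $\theta$ run from $1$ to $0$. On the rest of $[t_{j-1},t_j]$, use the coordinate subspace of $T_j'$.
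\end{proof}

With several parameters, continuity makes fixed point arguments available. For instance, the weights may depend on $d$ averages taken over the columns that are being selected.

\begin{corollary}
Let $b_1,\dots,b_m$ lie in the unit ball of a norm $\|\cdot\|$ on $\R^d$, and take their convex hull as $X$ in Theorem \ref{thm-rank}. There are $x\in X$ and a set $T$ of size $k$ such that $T$ satisfies the estimate of that theorem for $W(x)$, and
$$
\Big\|x-\frac1k\sum_{i\in T}b_i\Big\|\le\frac{d+1}{k}.
$$
\end{corollary}

\begin{proof}
Take a partition of unity subordinate to the open sets $\{x:T\subseteq\cS(x)\}$ with $|T|=k$, and use it to average the indicator vectors of the sets $T$. This gives a continuous $\psi:X\to[0,1]^m$ with $\sum_i\psi_i=k$ and with $\psi(x)$ supported in $\cS(x)$. By Brouwer's theorem, $kx=\sum_i\psi_i(x)b_i$ for some $x$. Thus the polytope
$$
\Big\{y\in[0,1]^{\cS(x)}:\ \sum_iy_i=k,\ \sum_iy_ib_i=kx\Big\}
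$$
is nonempty. Any of its vertices has at most $d+1$ fractional coordinates. Rounding these to $0$ or $1$ while preserving their sum gives $T$.
\end{proof}

\end{document}
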